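# Optimal Certified Robustness for Locally Biased Randomized Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers in safety-critical systems need robustness certificates that are not needlessly small. Locally biased randomized smoothing comes with a closed-form certified radius for binary classifiers with Lipschitz gradients. We determine the best possible radius in two settings. First, for every norm, number of classes, and direction oracle, we give a closed-form radius that is optimal given the base scores and their gradients at the input and a robust radius of the oracle. It is never smaller than the known radius and can exceed it by an arbitrary factor. Second, for binary classifiers in the $\ell_2$-norm, we let the certifier query the base classifier anywhere and prove a sharp threshold, instance by instance, whenever the smoothness bound has some slack. Radii below the threshold are certified deterministically with a dimension-free number of queries. For radii above it, the number of queries needed grows exponentially with the dimension, even for randomized certifiers.

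**Keywords:** Adversarial robustness, randomized smoothing, optimal certificates, query complexity

## 1. Introduction

A learned classifier can change its prediction under a very small perturbation of its input (Szegedy et al., 2014). Before such a model is placed in a control loop, one wants a *certified radius* within which the prediction provably stays fixed. Randomized smoothing supplies one by averaging the model over noise (Cohen et al., 2019). Anderson and Sojoudi (2022) observed that zero-mean noise cannot move a linear decision boundary, and introduced *locally biased randomized smoothing*, in which training data choose the mean of the noise at each input. Their main theorem certifies the resulting binary classifier in any norm.

For Gaussian smoothing, the best certificates available from local information are known (Cohen et al., 2019; Mohapatra et al., 2020). We know of no such result for locally biased smoothing. A small radius could therefore reflect a fragile classifier, a loose analysis, or too few evaluations of the model. This paper settles how much can be gained from the last two.

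### 1.1. Contributions

We extend locally biased smoothing to any number of classes and show that its optimal one-point certificate, in every norm, is the median of three explicit numbers (Theorem 6). We then ask what further evaluations of the model can achieve. In the binary $\ell_2$ setting, the answer is the robust radius against an adversary who is given one extra input coordinate. A dimension-free number of queries comes arbitrarily close to this radius, and passing it takes exponentially many (Theorem 11). The lower bound applies to each individual base classifier. With the bias set to zero, it shows that the convex certificate of Singla and Feizi (2020) cannot be improved by a query-efficient method using the same smoothness bound, which to our knowledge is also new.

## 2. Locally Biased Smoothing: Review, Limitations, and Related Works

### 2.1. Preliminaries

Let $\|\cdot\|$ be a norm on $\mathbb R^d$ with dual norm $\|\cdot\|_*$. Fix $L>0$ and $\alpha\ge0$. A differentiable $h\colon\mathbb R^d\to\mathbb R$ is *$L$-smooth* if $\|\nabla h(z)-\nabla h(w)\|_*\le L\|z-w\|$ for all $z,w$. We use the following extension theorem; see Azagra et al. (2018, Proposition 3.2 and Theorem 3.4) for this form.

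**Theorem 1 (Wells (1973); Le Gruyer (2009))** *Let $\|\cdot\|=\|\cdot\|_2$, and let $(w_i,v_i,p_i)_{i\in I}$ be an arbitrary family in $\mathbb R^d\times\mathbb R\times\mathbb R^d$. There is an $L$-smooth $h$ with $h(w_i)=v_i$ and $\nabla h(w_i)=p_i$ for all $i$ if and only if, for all $i,j$,*
$$\Big|v_i-v_j-\tfrac12(p_i+p_j)^\top(w_i-w_j)\Big|\le\frac L4\|w_i-w_j\|^2-\frac1{4L}\|p_i-p_j\|^2.\tag{1}$$

### 2.2. Review of Locally Biased Smoothing

Take a score $g\colon\mathbb R^d\to\mathbb R$ and distinct data points $x_1,\dots,x_N$ with labels $y_i\in\{-1,1\}$, both labels occurring. The *direction oracle* $\hat y(z)$ is the label of an $\ell_2$-nearest data point to $z$. The smoothed classifier is $f^\mu=\operatorname{sign}g^\mu$, where
$$g^\mu(z)=g(z)+\alpha\hat y(z)\|\nabla g(z)\|_*.\tag{2}$$
This is the expected linearization of $g$ under the noise that most favors $\hat y(z)$, among all noise whose mean has norm at most $\alpha$.

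**Theorem 2 (Anderson and Sojoudi (2022, Theorem 8))** *Let $g$ be $L$-smooth, let $x_i$ be the data point nearest to $x$, and let $G=\|\nabla g(x)\|_*$. Then $f^\mu$ is constant on the open ball about $x$ of radius $\min\{r^\mu_{\rm bndry}(x),r^\mu_{\rm nghbr}(x)\}$, where*
$$r^\mu_{\rm bndry}(x)=\frac{\sqrt{(\alpha L+G)^2+4L|g^\mu(x)|}-(\alpha L+G)}{2L},\qquad r^\mu_{\rm nghbr}(x)=\min_{j:\,y_j\ne y_i}\frac{\|x-x_j\|_2^2-\|x-x_i\|_2^2}{2\|x_i-x_j\|_*}.$$

Their proof also shows that $\hat y$ is constant on the open ball of radius $r^\mu_{\rm nghbr}(x)$.

### 2.3. Limitations of the Existing Certificate

Besides being restricted to two classes, Theorem 2 loses in three ways. It bounds the changes of $g$ and of $\|\nabla g\|_*$ separately, although $g$ can fall quickly only where its gradient is large. It stops as soon as the oracle might change, even if the base classifier is confident enough to overrule the oracle. Finally, it uses $g$ at a single point. Section 3 removes the first two losses and Section 4 the third.

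### 2.4. Related Works

Bai et al. (2024) develop locally biased smoothing into a multiclass mixture of an accurate model and a robust model. The classifier they certify has no gradient term, and its radius comes from the margin of the robust model, so their results do not improve the certificate for (2). Voráček and Hein (2022) compute exact robust radii of nearest neighbor rules, which can serve as the oracle radius in Theorem 6.

For an unsmoothed classifier with Lipschitz gradient, Weng et al. (2018) and Entesari et al. (2024) give closed-form radii, and Singla and Feizi (2020) give an $\ell_2$-radius by convex duality. These results do not apply to $g^\mu$, which need not be continuous. The radii of the last two works are the case $\alpha=0$ of ours, when all use the same bound $L$. Bachoc et al. (2021) study the instance-dependent cost of certificates in Lipschitz optimization, under a slack condition analogous to Assumption 10.

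We borrow several techniques. Treating (1) as a linear constraint on inner products comes from performance estimation (Taylor et al., 2017). Our certifier uses minimum-norm outer approximation in the manner of Haugazeau (1968). Hiding a direction from an algorithm goes back to Nemirovski and Yudin (1983).

## 3. Optimal Certification from One Point

### 3.1. The Multiclass Classifier

Let $g\colon\mathbb R^d\to\mathbb R^n$ with $n\ge2$, and let $\hat y\colon\mathbb R^d\to\{1,\dots,n\}$ be any oracle. We give each margin of the oracle's class its most favorable bias, which leads to
$$g_j^\mu(z)=g_j(z)-\alpha\|\nabla g_j(z)-\nabla g_{\hat y(z)}(z)\|_*,\qquad f^\mu(z)\in\arg\max_j g_j^\mu(z).$$
For a margin $h=g_y-g_j$, the triangle inequality gives
$$h(z)-\alpha\|\nabla h(z)\|_*\le g_y^\mu(z)-g_j^\mu(z)\le h(z)+\alpha\|\nabla h(z)\|_*,\tag{3}$$
with equality on the right if $\hat y(z)=y$ and on the left if $\hat y(z)=j$. For $n=2$ this is the classifier (2).

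### 3.2. Worst-Case Margins

For $m\in\mathbb R$ and $G,r\ge0$, define
$$\Psi_\pm(r)=\min_{H\ge0,\ |H-G|\le Lr}\left\{m-\frac{(G+H)r}2-\frac{Lr^2}4+\frac{(G-H)^2}{4L}\pm\alpha H\right\}.\tag{4}$$
These are the exact worst cases of the two sides of (3), in every norm.

**Proposition 3** *Let $p=-G\ell$ with $\|\ell\|_*=1$, and choose $\nu$ with $\|\nu\|=\ell^\top\nu=1$. Every $L$-smooth $h$ with $h(x)=m$ and $\nabla h(x)=p$ satisfies*
$$h(x+\delta)\pm\alpha\|\nabla h(x+\delta)\|_*\ge\Psi_\pm(\|\delta\|)\quad\text{for all }\delta.$$
*For each $r\ge0$ and each sign, some such $h$ attains equality at $\delta=r\nu$.*

**Proof** The case $\delta=0$ is immediate. Let $r=\|\delta\|>0$ and $H=\|\nabla h(x+\delta)\|_*$, so that $|H-G|\le Lr$. For $t\in[0,r]$, the gradient norm at $x+t\delta/r$ is at most $\psi(t):=\min\{G+Lt,\,H+L(r-t)\}$. Hence
$$h(x+\delta)\ge m-\int_0^r\psi=m-\frac{(G+H)r}2-\frac{Lr^2}4+\frac{(G-H)^2}{4L}.$$
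For equality, let $H$ be the minimizer in (4), define $\psi$ on all of $\mathbb R$ by the same formula, and put $h(z)=m-\int_0^{\ell^\top(z-x)}\psi$. Then $\nabla h(z)=-\psi(\ell^\top(z-x))\ell$ is $L$-Lipschitz, $\psi(0)=G$, and $\psi(r)=H$. ■

**Proposition 4** *Suppose that $m+\alpha G>0$. With $A=\alpha L$ and $M=2Lm$, define*
$$r_-(m,G)=\frac1L\max\Big\{0,\ \sqrt{G^2+A^2+M}-G-A\Big\},$$
$$r_+(m,G)=\frac1L\begin{cases}G+A-\sqrt{G^2+A^2-M}&\text{if }M\le\min\{A,G\}^2,\\[2pt] \sqrt{2G^2+2M}-G&\text{if }G^2<M\le2A^2-G^2,\\[2pt] A-G+\sqrt{G^2-A^2+M}&\text{otherwise.}\end{cases}$$
*Then $\Psi_\pm(r)>0$ for $0\le r<r_\pm(m,G)$, and $\Psi_\pm(r)<0$ for $r>r_\pm(m,G)$.*

**Proof** See Appendix A. ■

### 3.3. The Median Radius

**Assumption 5** *Every difference $g_i-g_j$ is $L$-smooth.*

Suppose that $y=f^\mu(x)$ is the unique maximizer at $x$. For $j\ne y$, put $m_j=g_y(x)-g_j(x)$ and $G_j=\|\nabla g_y(x)-\nabla g_j(x)\|_*$. By (3), $m_j+\alpha G_j>0$. Let $r^\mu_\pm(x)=\min_{j\ne y}r_\pm(m_j,G_j)$.

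**Theorem 6** *Suppose that Assumption 5 holds, and let $\rho\in[0,\infty]$ be such that $\hat y(z)=y$ whenever $\|z-x\|<\rho$. Then $f^\mu(x+\delta)=y$ whenever*
$$\|\delta\|<r^\mu_{\rm med}(x):=\min\big\{r_+^\mu(x),\ \max\{r_-^\mu(x),\rho\}\big\}.$$
*Conversely, let $r>r^\mu_{\rm med}(x)$. There are a base classifier and a nearest neighbor oracle that satisfy these hypotheses with the same $\rho$, have the same scores, gradients, and oracle label at $x$, and yield a prediction other than $y$ at some point at distance $r$ from $x$.*

**Proof** See Appendix A. ■

Since $\Psi_-\le\Psi_+$, the radius is the median of $r_-^\mu(x)$, $\rho$, and $r_+^\mu(x)$. If the oracle disagrees with the prediction at $x$, then $\rho=0$ and the radius is $r_-^\mu(x)$. By (4), $r_+$ is nondecreasing in $\alpha$.

The median radius dominates Theorem 2. In the binary case, take the sign in (4) to be $\hat y(x)f^\mu(x)$, so that $m\pm\alpha G=|g^\mu(x)|$. From $\psi(t)\le G+Lt$ and $|H-G|\le Lr$ we get
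$$\Psi_\pm(r)\ge|g^\mu(x)|-(G+\alpha L)r-Lr^2/2.$$
At $r=r^\mu_{\rm bndry}(x)$ the right side equals $Lr^2/2>0$, so $r_\pm^\mu(x)>r^\mu_{\rm bndry}(x)$. The claim follows by taking $\rho=r^\mu_{\rm nghbr}(x)$ for the plus sign and $\rho=0$ for the minus sign.

## 4. Extension to Arbitrary Queries

We now let the certifier evaluate $g$ anywhere and use all of the data. In this section $\|\cdot\|=\|\cdot\|_2$, the classifier is (2) with the nearest neighbor oracle, $g$ is $L$-smooth, $g^\mu(x)\ne0$, and $y=f^\mu(x)\in\{-1,1\}$.

### 4.1. Lifted Attacks

Let $V_j$ be the closed Voronoi cell of $x_j$, and let $\Omega=\bigcup_{j:\,y_j\ne y}V_j$. Put $\beta(z)=-\alpha$ for $z\in\Omega$ and $\beta(z)=\alpha$ otherwise.

**Definition 7** *A* lifted attack *is a tuple $(z,q,u,s,t)\in\mathbb R^d\times\mathbb R^d\times\mathbb R\times[0,\infty)^2$ such that*
$$|yg(w)-u-q^\top(w-z)|\le\frac L2\|w-z\|^2+\frac L4(s^2-t^2)\quad\text{for all }w\in\mathbb R^d,\tag{5}$$
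$$u-\frac L2st+\beta(z)\sqrt{\|q\|^2+L^2t^2}\le0.\tag{6}$$
*Its* length *is $\sqrt{\|z-x\|^2+s^2}$, and $r^\mu_{\rm lift}(x)$ is the infimum of these lengths.*

The tuple describes a point $(z,s)\in\mathbb R^{d+1}$ at which an extension of $yg$ has value $u-Lst/2$ and gradient $(q,-Lt)$. Condition (5), which resembles the inexact oracles of Devolder et al. (2014), makes these data consistent with $yg$. Condition (6) says that the prediction is lost there. We show in Lemma 12 that (5) implies
$$u-\frac L2st\ge yg(z)-\frac L2s^2,\qquad\|q-y\nabla g(z)\|^2+L^2t^2\le L^2s^2.\tag{7}$$

**Proposition 8** *We have $f^\mu(x+\delta)=y$ whenever $\|\delta\|<r^\mu_{\rm lift}(x)$, and $r^\mu_{\rm lift}(x)\ge r^\mu_{\rm med}(x)$. If $\alpha=0$, then*
$$r^\mu_{\rm lift}(x)^2=\max_{0\le\lambda\le1/L}\ \inf_z\big\{\|z-x\|^2+2\lambda yg(z)\big\}.$$

**Proof** See Appendix A. ■

The last expression is the dual bound of Singla and Feizi (2020) for Hessian eigenvalues in $[-L,L]$.

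### 4.2. A Sharp Threshold for Certification

**Definition 9** *A* certifier *is a possibly randomized algorithm that knows $x$, $\alpha$, $L$, the data, and a target radius $r>0$. It adaptively queries points $w$, starting with $x$, receives $g(w)$ and $\nabla g(w)$, and then accepts or rejects. It has* error $\pi$ *if it accepts with probability at most $\pi$ on every $L$-smooth $\tilde g$ such that $\tilde g^\mu(x)\tilde g^\mu(z)<0$ for some $z$ with $\|z-x\|<r$.*

Smoothness bounds computed for neural networks are rarely exact. The next assumption quantifies their slack.

**Assumption 10** *The score $g$ is $(1-\gamma)L$-smooth.*

To treat large data sets, we measure class separation by the ratio
$$\chi=\frac{Lr}{Lr+\|\nabla g(x)\|}\cdot\frac{\min_{y_i\ne y_j}\|x_i-x_j\|}{r+\min_i\|x-x_i\|}.$$

**Theorem 11** *Let $\varepsilon,\gamma\in(0,1)$ and $c=10^{-7}$.*

*(a) There is a deterministic certifier, depending on $\varepsilon$ and $\gamma$, that makes*
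$$O\left(\Big(N+\frac1{\gamma\varepsilon}\Big)\frac1{\gamma^3\varepsilon^2}\log\frac2{\gamma\varepsilon}\right)$$
*queries, with an absolute implied constant. For every $L$-smooth $g$, it accepts only if $r\le r^\mu_{\rm lift}(x)$. Under Assumption 10, it accepts whenever $r^\mu_{\rm lift}(x)>(1+\varepsilon)r$.*

*(b) Let $g$ be any score that satisfies Assumption 10 and $r^\mu_{\rm lift}(x)<(1-\varepsilon)r$. A certifier with error $\pi$ and at most $T$ queries accepts $g$ with probability at most*
$$\pi+\min\Big\{4Te^{-c\gamma^2\varepsilon^2(d-N-1)},\ \ 4Te^{-c\gamma^2\varepsilon^2(d-2)}+2Ne^{-c\gamma^2\varepsilon^2\chi^2(d-2)}\Big\}.$$

*(c) Let $g$ be any $L$-smooth score with $r^\mu_{\rm lift}(x)<r$. A deterministic certifier with error $0$ and at most $(d-N-2)/2$ queries rejects $g$.*

**Proof** See Appendix A. ■

For fixed $\varepsilon$ and $\gamma$, the cost of certification therefore jumps from $O(N)$ to $e^{\Omega(d)}$ as $r$ crosses $r^\mu_{\rm lift}(x)$. This holds for arbitrary data with $N\le d/2$, and for subexponentially many data points if $\chi$ is bounded below. The constant $c$ is not optimized, and part (c) is the statement to use in moderate dimension.

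Between queries, the certifier in (a) solves only convex programs, and it remains valid if $\gamma$ is guessed wrongly. Part (b) persists if each query reveals $g$ on an arbitrarily small neighborhood, so higher derivatives do not help. It does not restrict methods that inspect the weights of a network.

## 5. Illustrative Examples

*A helpful bias.* Let $L=1$, $g(x)=1$, $\nabla g(x)=0$, and $\alpha\ge1$, and let the oracle equal $1$ within distance $2$ of $x$. Theorem 2 certifies less than $1/\alpha$. Theorem 6 certifies $2$, which also exceeds the optimal unsmoothed radius $\sqrt2$.

*An overruled oracle.* Keep the same $g(x)$, $\nabla g(x)$, and $L$, let $\alpha=0.1$, and move the oracle's decision boundary toward $x$. The radius of Theorem 2 tends to zero, while $r^\mu_{\rm med}(x)\ge r_-^\mu(x)=\sqrt{2.01}-0.1>1.31$.

*Using more information.* Let $x=0$ and $g(w)=1+w_1$. If $\alpha=0$ and $L=1$, further queries raise the radius from $r^\mu_{\rm med}(x)=\sqrt3-1$ to $r^\mu_{\rm lift}(x)=1$. Now let $\alpha=1$, $\Omega=\{w:w_1\ge\rho\}$, and $L=\rho/2$, with $0<\rho<1$. Then $r_-^\mu(x)=0$, so $r^\mu_{\rm med}(x)\le\rho$. By (6) and (7), a lifted attack of length at most $1$ would satisfy $1+z_1+\beta(z)\le3L/2<\rho$. The left side is at least $\rho$ for $z\in\Omega$ and at least $1$ otherwise. Hence $r^\mu_{\rm lift}(x)\ge1$, and the ratio of the two radii is unbounded.

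## 6. Conclusions

The optimal one-point certificate for locally biased randomized smoothing is a closed-form median, valid for all norms, numbers of classes, and direction oracles. For binary classifiers in the $\ell_2$-norm, the lifted radius is the exact limit of query-efficient certification in high dimension. Finding the corresponding limit for other norms and for several classes remains open, as does the optimal dependence of the query count on $\varepsilon$ and $\gamma$.

## Appendix A. Proofs

### A.1. The One-Point Certificate

**Proof of Proposition 4** Dividing $m$, $G$, and $H$ by $L$, we may take $L=1$. The objective in (4) is a convex quadratic in $H$ with unconstrained minimizer $G+r\mp2\alpha$.

For $\Psi_-$, the constrained minimizer is $G+r$. Thus $\Psi_-(r)=m-\alpha G-(G+\alpha)r-r^2/2$, which gives $r_-$.

For $\Psi_+$, the constrained minimizer is $\max\{G-r,\,0,\,G+r-2\alpha\}$. Substitution gives
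$$\Psi_+(r)=\begin{cases}m+\alpha G-(G+\alpha)r+r^2/2&\text{if }r\le\min\{\alpha,G\},\\ m+G^2/2-(r+G)^2/4&\text{if }G\le r\le2\alpha-G,\\ m+(G^2-\alpha^2)/2-(r+G-\alpha)^2/2&\text{if }r\ge\max\{\alpha,2\alpha-G\}.\end{cases}$$
This function is continuous and strictly decreasing, starts at $m+\alpha G>0$, and tends to $-\infty$. Its value at $\min\{\alpha,G\}$ is $m-\min\{\alpha,G\}^2/2$. If $\alpha>G$, its value at $2\alpha-G$ is $m+G^2/2-\alpha^2$. The signs of these values determine the piece containing the root, and solving on that piece gives the three cases of $r_+$. ■

**Proof of Theorem 6** Let $\|\delta\|<r^\mu_{\rm med}(x)$ and $j\ne y$. If $\|\delta\|<r_-^\mu(x)$, the left side of (3) is positive at $x+\delta$ by Propositions 3 and 4. Otherwise $\|\delta\|<\min\{\rho,r_+^\mu(x)\}$. Then $\hat y(x+\delta)=y$, so the smoothed margin equals the right side of (3), which is positive by the same propositions. Hence $f^\mu(x+\delta)=y$.

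For the converse, there is a $j\ne y$ such that either $r>r_+(m_j,G_j)$ or $r>\max\{r_-(m_j,G_j),\rho\}$. Take the plus sign in the first case and the minus sign in the second. Let $h,\ell,\nu$ come from the equality case of Proposition 3, with $m=m_j$ and $p=\nabla g_y(x)-\nabla g_j(x)$. For $i\ne j$, let $\tilde g_i$ be the linearization of $g_i$ at $x$, and put $\tilde g_j=\tilde g_y-h$. Then $\tilde g$ satisfies Assumption 5 and agrees with $g$ to first order at $x$.

In the first case, use the constant oracle $\hat y(x)$. By (3), the margin of $y$ over $j$ at $x+r\nu$ is at most $\Psi_+(r)<0$. In the second case, pick $\rho'\in(\rho,r)$, and let the oracle be $j$ where $\ell^\top(z-x)>\rho'$ and $\hat y(x)$ elsewhere. This is the nearest neighbor rule of two points mirrored in a hyperplane, and the margin at $x+r\nu$ equals $\Psi_-(r)<0$. Both oracles satisfy the hypothesis on $\rho$, because $\rho>0$ forces $\hat y(x)=y$. ■

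### A.2. Properties of Lifted Attacks

From here on, replace $g$ by $w\mapsto yg(x+rw)/(Lr^2)$, the data by $((x_i-x)/r,\,yy_i)$, and $\alpha$ by $\alpha/r$. This divides all radii by $r$ and preserves $\chi$ and $\gamma$. We may therefore assume
$$x=0,\qquad L=r=1,\qquad y=1.$$
Write $m=g(0)$ and $p=\nabla g(0)$. Given $(z,q,u)$ and a point $w$, put $a=w-z$ and $b=\nabla g(w)-q$, and define
$$\phi_\pm(w)=\pm\big(g(w)-u-q^\top a\big)-\tfrac12\|a\|^2,\qquad E=E(z,q,u)=\sup_w\max_\pm\phi_\pm(w),$$
$$D_w=D_w(z,q,u)=\big|u-g(w)+(q+b/2)^\top a\big|+\tfrac14\big(\|b\|^2-\|a\|^2\big).$$
Condition (5) reads $E\le(s^2-t^2)/4$. Note that increasing $s$ preserves both (5) and (6).

**Lemma 12** *The following hold, the last two under Assumption 10.*

*(i) $\max_\pm\phi_\pm(w)\le D_w\le E$ for all $w$.*

*(ii) Condition (5) implies (7).*

*(iii) For all $(z',q',u')$,*
$$E(z',q',u')\le E(z,q,u)+|u'-u-q^\top(z'-z)|+\big(\|q'-q\|+\|z'-z\|\big)\frac{\|q'-\nabla g(z')\|}\gamma+\frac{\|z'-z\|^2}2.$$

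*(iv) $D_w\le E+\|q-\nabla g(z)\|\,\|a\|-\gamma\|a\|^2/4$ for all $w$.*

**Proof** (i) Since $\nabla\phi_\pm(w)=\pm b-a$, expanding the square gives
$$D_w=\max_\pm\big\{\phi_\pm(w)+\tfrac14\|\nabla\phi_\pm(w)\|^2\big\}.$$
Each $\phi_\pm$ is $2$-smooth, so the term in braces is at most $\phi_\pm(w+\nabla\phi_\pm(w)/2)\le E$.

(ii) By (i), $D_z=|u-g(z)|+\|q-\nabla g(z)\|^2/4\le(s^2-t^2)/4$. This gives the second inequality in (7). The first follows from $(s^2-t^2)/4+st/2=s^2/2-(s-t)^2/4$.

(iii) The functions $\phi_\pm$ of $(z',q',u')$ are $\gamma$-strongly concave. Hence $E(z',q',u')$ is attained at some $w$ with $\|w-z'\|\le\|q'-\nabla g(z')\|/\gamma$. At this $w$, the affine functions of the two triples differ by $u'-u-q^\top(z'-z)+(q'-q)^\top(w-z')$. Also, $\|w-z\|^2-\|w-z'\|^2\le2\|z'-z\|\|w-z'\|+\|z'-z\|^2$. Combining these gives the claim.

(iv) Put $b_0=\nabla g(w)-\nabla g(z)$ and $k_0=q-\nabla g(z)$. Theorem 1, applied to $g$ at $z$ and $w$ with constant $1-\gamma$, gives
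$$\big|u-g(w)+(q+b/2)^\top a\big|\le|u-g(z)|+\tfrac12\|k_0\|\|a\|+\tfrac{1-\gamma}4\|a\|^2-\tfrac14\|b_0\|^2.$$
Since $b=b_0-k_0$ and $\|b_0\|\le\|a\|$, we also have $\|b\|^2\le\|b_0\|^2+2\|k_0\|\|a\|+\|k_0\|^2$. Therefore $D_w\le D_z+\|k_0\|\|a\|-\gamma\|a\|^2/4$, and $D_z\le E$. ■

**Proof of Proposition 8** We have $\beta\le\alpha\hat y$ everywhere. So if $g^\mu(z)\le0$, then $(z,\nabla g(z),g(z),0,0)$ is a lifted attack of length $\|z\|$. This proves the first claim.

Consider a lifted attack of length $R$. In $\mathbb R^{d+1}$, condition (1) for the triples $((0,0),m,(p,0))$ and $((z,s),u-st/2,(q,-t))$ is exactly $D_0\le(s^2-t^2)/4$, which holds by Lemma 12(i). Theorem 1 gives a $1$-smooth function with these data, to which we apply Propositions 3 and 4. If $z\notin\Omega$, then (6) gives $\Psi_+(R)\le0$, so $R\ge r_+^\mu(x)$. If $z\in\Omega$, it gives $R\ge r_-^\mu(x)$. In that case also $R\ge\|z\|\ge\rho$, because each Voronoi cell is the closure of its interior. Thus $R\ge r^\mu_{\rm med}(x)$.

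Let $\alpha=0$. By (6) and (7), every lifted attack has $s^2\ge2\max\{g(z),0\}$. For each $z$, equality is attained with $q=\nabla g(z)$, $u=g(z)$, and $t=s$. Hence $r^\mu_{\rm lift}(x)^2=\inf_z\max_{0\le\lambda\le1}\{\|z\|^2+2\lambda g(z)\}$. The function in braces is convex in $z$ and affine in $\lambda$, so the minimax theorem completes the proof. ■

### A.3. The Certifier

**Proof of Theorem 11(a)** The certifier rejects if $g^\mu(x)=0$. Otherwise it normalizes as above and sets $\eta=\varepsilon/8$ and $\Delta=\gamma\eta/2$.

*Step 1: convex coordinates.* We parametrize tuples of length $1$ by $\xi=(z,k,\theta,P)$, with $\|z\|\le1$ and $\|k\|^2\le P$, through
$$q=p+k,\qquad u=m+p^\top z+\theta+\tfrac12k^\top z,\qquad s=\sqrt{1-\|z\|^2},\qquad t=\sqrt{P-\|k\|^2}.$$
Let $\bar g(w)=g(w)-m-p^\top w$ and $F_w(\xi)=D_w-(s^2-t^2)/4$. Substitution gives
$$\begin{aligned}F_w(\xi)={}&\Big|\theta-\bar g(w)+\tfrac12k^\top w+\tfrac12\nabla\bar g(w)^\top(w-z)\Big|+\tfrac12\big(w^\top z-\nabla\bar g(w)^\top k\big)\\&+\tfrac14\big(P-1+\|\nabla\bar g(w)\|^2-\|w\|^2\big).\end{aligned}$$
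Thus $F_w$ is convex in $\xi$ and is known after a query at $w$. Since $\|\nabla\bar g(w)\|\le\|w\|$, its Lipschitz constant is at most $(17/16+2\|w\|^2)^{1/2}$, which is at most $6/\gamma$ when $\|w\|\le4/\gamma$.

By Lemma 12(i), a lifted attack of length $1$ satisfies $F_w\le0$ for all $w$. Since $F_0=|\theta|+(P-1)/4$, it lies in the compact convex set
$$B=\{\xi:\|z\|\le1,\ \|k\|^2\le P\le1,\ |\theta|\le1/4\},$$
on which $\|\xi\|^2<4$.

The function $v(\xi)=u-st/2=m+p^\top z+\theta+(k^\top z-st)/2$ is continuous and convex on $B$, because
$$k^\top z-st=\sup_{\lambda>0}\frac{\|k+\lambda z\|^2-\lambda^2-P}{2\lambda}.$$
Let $H(\xi)=\sqrt{\|q\|^2+t^2}$. Its square $\|p\|^2+2p^\top k+P$ is affine, so $H$ is concave and its level sets are convex. The following sets, which we call *pieces*, are therefore compact and convex:
$$C_j=\{\xi\in B:z\in V_j,\ v-\alpha H\le0\}\qquad(y_j=-1),$$
$$C_i'=\{\xi\in B:(i\Delta)^2\le H^2\le((i+1)\Delta)^2,\ v+\alpha i\Delta\le0\}\qquad(i=0,1,\dots).$$
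Every lifted attack of length $1$ lies in some piece. Since $|H-\|p\||\le\sqrt P\le1$, only $O(N+1/\Delta)$ pieces need to be considered.

*Step 2: the algorithm.* For each piece $C$, repeat the following $K=\lceil144/(\gamma\eta)^2\rceil$ times, or until $C$ is empty.

1. Let $\xi$ be the point of $C$ of least norm, and form its functions $\phi_+$ and $\phi_-$.
2. On each of them, run $\lceil(2/\gamma)\log(2/(\gamma\eta))\rceil$ steps of gradient ascent from $0$ with step size $1/2$. Let $w$ be the final point of the run with the larger final value.
3. Replace $C$ by $C\cap\{F_w\le0\}$.

Accept if and only if all pieces become empty. The number of queries is as stated. Any lifted attack of length at most $1$ can be extended to length $1$ by increasing $s$, and it then survives every cut. So acceptance implies $r^\mu_{\rm lift}(x)\ge1$, without Assumption 10.

*Step 3: all candidates violate (5).* Now suppose that Assumption 10 holds and $r^\mu_{\rm lift}(x)>1+\varepsilon$. We claim that every point of every piece satisfies
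$$E(z,q,u)>(s^2-t^2)/4+2\eta.\tag{8}$$
If (8) fails at a point of $C_j$, then adding $8\eta$ to $s^2$ produces a lifted attack.

If it fails at a point of $C_i'$, shrink $(q,t)$ to a nonnegative multiple $(q',t')$ of norm $i\Delta$, and put $u'=u-s(t-t')/2$. Then $u'-st'/2=v$, so (6) holds for the new tuple. Moreover, $\|q'-q\|\le\Delta$, $|u'-u|\le\Delta/2$, and $\|q'-\nabla g(z)\|\le\Delta+\|k\|+\|z\|\le3$. Lemma 12(iii) gives
$$E(z,q',u')\le E(z,q,u)+4\Delta/\gamma\le(s^2-t'^2)/4+4\eta.$$
Adding $16\eta$ to $s^2$ therefore produces a lifted attack. In either case the length is at most $\sqrt{1+2\varepsilon}<1+\varepsilon$, a contradiction.

*Step 4: all pieces become empty.* Each $\phi_\pm$ is $2$-smooth and $\gamma$-strongly concave, with $\|\nabla\phi_\pm(0)\|=\|z\mp k\|\le2$. Its optimality gap is at most $2/\gamma$ at the start and contracts by the factor $1-\gamma/2$ per step, so it ends at most $\eta$. The ascent is monotone, so each iterate satisfies $0\le\phi_\pm(w)-\phi_\pm(0)\le2\|w\|-\gamma\|w\|^2/2$, and hence $\|w\|\le4/\gamma$. By Lemma 12(i) and (8), the chosen $w$ has $F_w(\xi)>\eta$.

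If the cut leaves $C$ nonempty, its new point $\xi'$ of least norm has $F_w(\xi')\le0$, so $\|\xi'-\xi\|\ge\gamma\eta/6$. Since $\xi$ is the projection of $0$ onto a convex set containing $\xi'$,
$$\|\xi'\|^2\ge\|\xi\|^2+\|\xi'-\xi\|^2\ge\|\xi\|^2+(\gamma\eta)^2/36.$$
A piece surviving $K$ cuts would thus contain a point of squared norm at least $4$, which is impossible. The certifier accepts. ■

### A.4. The Lower Bounds

We turn a lifted attack into a real one by placing its extra coordinate along a direction that the certifier has not examined.

**Lemma 13** *Let $\|z\|^2+s^2<1$ and $0\le t\le s$, and let $e$ be a unit vector orthogonal to $z$ and $q$. Suppose that*
$$u-st/2+\alpha\hat y(z+se)\sqrt{\|q\|^2+t^2}<0,\tag{9}$$
*and that every point $w$ of a set $W\ni0$ satisfies*
$$D_w+|a^\top e|+|b^\top e|\le(s^2-t^2)/4.\tag{10}$$
*Then some $1$-smooth $\tilde g$ has the same values and gradients as $g$ on $W$ and satisfies $\tilde g^\mu(0)>0>\tilde g^\mu(z+se)$, where $\|z+se\|<1$.*

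**Proof** Add the triple $(z+se,\ u-st/2,\ q-te)$ to the triples $(w,g(w),\nabla g(w))$ for $w\in W$. Pairs of old triples satisfy (1) by Theorem 1. For the new triple and an old one, (1) reads
$$\Big|u-g(w)+(q+b/2)^\top a-\tfrac12(sb+ta)^\top e\Big|\le\tfrac14\big(s^2-t^2+\|a\|^2-\|b\|^2\big)-\tfrac12(sa+tb)^\top e.$$
This follows from (10), as $(s+t)/2\le1$. Theorem 1 now supplies $\tilde g$. We have $\tilde g^\mu(0)=g^\mu(0)>0$, and $\tilde g^\mu(z+se)$ is the left side of (9). ■

Both remaining proofs start from a lifted attack $(z_0,q,u_0,s_0,t)$, which has $t\le s_0$ by (7), and choose $u<u_0$, $s\in(s_0,1)$, and $\sigma\in(0,1)$.

If $z_0\notin\Omega$, we put $z=z_0$, and (6) implies (9) for every $e$. Otherwise $z_0\in V_j$ for some $j$ with $y_j=-1$, and we put $z=z_0+\sigma(x_j-z_0)$. The affine function $w\mapsto\|w-x_i\|^2-\|w-x_j\|^2$ is nonnegative at $z_0$ and equals $\|x_i-x_j\|^2$ at $x_j$. Its value at $z+se$ is therefore at least $\sigma\|x_i-x_j\|^2-2|e^\top(x_i-x_j)|$. Consequently $\hat y(z+se)=-1$, and (9) holds, provided that
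$$|e^\top(x_i-x_j)|\le\tfrac\sigma4\|x_i-x_j\|^2\quad\text{for all }i\text{ with }y_i=1.\tag{11}$$

**Proof of Theorem 11(c)** Let $W$ be the set of points queried on $g$, and take a lifted attack of length less than $1$. Choose $s>s_0$ with $\|z_0\|^2+s^2<1$. By Lemma 12(i), $D_w(z_0,q,u_0)<(s^2-t^2)/4$ on the finite set $W$. By continuity, these strict inequalities and $\|z\|^2+s^2<1$ hold for $(z,q,u)$ when $\sigma$ and $u_0-u$ are small.

Choose a unit vector $e$ orthogonal to $z$, to $q$, to all differences of data points, and to the vectors $a,b$ of every $w\in W$. These span at most $N+1+2|W|<d$ dimensions, so $e$ exists. Then (9) and (10) hold. The certifier has the same run on $g$ as on the score $\tilde g$ of Lemma 13, which it must reject. ■

**Proof of Theorem 11(b)** *Step 1: creating slack.* Take a lifted attack with $\|z_0\|^2+s_0^2\le1-\varepsilon$, and set
$$s^2=s_0^2+\frac\varepsilon2,\qquad u=u_0-\frac\varepsilon{100},\qquad\zeta=\frac{\gamma\varepsilon}{500(1+\|p\|)},\qquad\sigma=\frac\zeta{1+\min_i\|x_i\|}.$$
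If $z_0\in V_j$, then $\|x_j-z_0\|\le1+\min_i\|x_i\|$. Hence in both cases $\|z-z_0\|\le\zeta$, and $\|z\|^2+s^2\le1-\varepsilon/2+3\zeta<1$. By (7), $\|q\|\le\|p\|+2$ and $\|q-\nabla g(z)\|\le2$. Lemma 12(iii) gives
$$E(z,q,u)\le\frac{s_0^2-t^2}4+\frac\varepsilon{100}+\frac{5(1+\|p\|)\zeta}\gamma\le\frac{s^2-t^2}4-\frac\varepsilon{10}.\tag{12}$$
In particular, the new tuple satisfies (5). By (7), $\|q-\nabla g(z)\|<1$, so $\|b\|<\|a\|+1$ for every $w$.

*Step 2: where $g$ can be kept.* Let $\tau=\gamma\varepsilon/170$, and define the open set
$$W_e=\big\{w:|a^\top e|+|b^\top e|<\tau(2\|a\|+1)\big\}.$$
Every $w\in W_e$ satisfies (10). Indeed, if $\|a\|\le8/\gamma$, then $\tau(2\|a\|+1)\le\varepsilon/10$ and $D_w\le E$. If $\|a\|>8/\gamma$, then $\tau(2\|a\|+1)\le\|a\|$, and Lemma 12(iv) gives $D_w\le E-\|a\|$. In both cases (12) yields (10).

*Step 3: a random direction.* Let $e$ be uniform on the unit sphere of a subspace of dimension $d'\ge1$ orthogonal to $z$ and $q$. The spherical cap bound (Ball, 1997, Lemma 2.2) gives
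$$\Pr\big(|\omega^\top e|>\lambda\|\omega\|\big)\le2\exp(-d'\lambda^2/2)\quad\text{for all }\omega\in\mathbb R^d,\ \lambda>0.$$
Applying this to $a$ and $b$ shows that each fixed $w$ lies outside $W_e$ with probability at most $4\exp(-d'\tau^2/2)$.

Run the certifier on $g$, independently of $e$. Fix an $e$ satisfying (9), and consider the event that the certifier accepts with all of its queries in $W_e$. If $0\notin W_e$, this event is empty. Otherwise it has the same probability on $g$ as on the score $\tilde g$ of Lemma 13 with $W=W_e$, and that probability is at most $\pi$. Averaging over $e$ and taking a union bound over the queries gives
$$\Pr(\text{accept }g)\le\pi+4T\exp(-d'\tau^2/2)+\Pr\big(\text{(9) fails}\big).$$

For the first bound of the theorem, take the subspace to be orthogonal also to all differences of data points, with $d'=d-N-1$. Then (9) never fails. For the second, take $d'=d-2$. Since $\sigma\|x_i-x_j\|/4\ge\gamma\varepsilon\chi/2000$ whenever $y_i\ne y_j$, condition (11) fails with probability at most $2N\exp(-c\gamma^2\varepsilon^2\chi^2d')$. Finally, $\tau^2/2\ge c\gamma^2\varepsilon^2$, and each bound is trivial when its $d'$ is less than $1$.

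Since $\tilde g=g$ on the open set $W_e$, the argument also covers queries that reveal the germ of $g$ at a point. ■

## References

Brendon G. Anderson and Somayeh Sojoudi. Certified robustness via locally biased randomized smoothing. In *Learning for Dynamics and Control*, PMLR 168:207–220, 2022.

Daniel Azagra, Erwan Le Gruyer, and Carlos Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *Journal of Functional Analysis*, 274, 2018. arXiv:1706.02235.

François Bachoc, Tommaso Cesari, and Sébastien Gerchinovitz. Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. In *Advances in Neural Information Processing Systems*, 2021.

Yatong Bai, Brendon G. Anderson, Aerin Kim, and Somayeh Sojoudi. Improving the accuracy-robustness trade-off of classifiers via adaptive smoothing. *SIAM Journal on Mathematics of Data Science*, 2024. arXiv:2301.12554.

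Keith Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*. Cambridge University Press, 1997.

Jeremy Cohen, Elan Rosenfeld, and Zico Kolter. Certified adversarial robustness via randomized smoothing. In *International Conference on Machine Learning*, 2019.

Olivier Devolder, François Glineur, and Yurii Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Mathematical Programming*, 146, 2014.

Taha Entesari, Sina Sharifi, and Mahyar Fazlyab. Compositional curvature bounds for deep neural networks. In *International Conference on Machine Learning*, 2024.

Yves Haugazeau. *Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes*. Thesis, Université de Paris, 1968.

Erwan Le Gruyer. Minimal Lipschitz extensions to differentiable functions defined on a Hilbert space. *Geometric and Functional Analysis*, 19, 2009.

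Jeet Mohapatra, Ching-Yun Ko, Tsui-Wei Weng, Pin-Yu Chen, Sijia Liu, and Luca Daniel. Higher-order certification for randomized smoothing. In *Advances in Neural Information Processing Systems*, 2020.

Arkadi Nemirovski and David Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Sahil Singla and Soheil Feizi. Second-order provable defenses against adversarial attacks. In *International Conference on Machine Learning*, 2020.

Christian Szegedy, Wojciech Zaremba, Ilya Sutskever, Joan Bruna, Dumitru Erhan, Ian Goodfellow, and Rob Fergus. Intriguing properties of neural networks. In *International Conference on Learning Representations*, 2014.

Adrien B. Taylor, Julien M. Hendrickx, and François Glineur. Exact worst-case performance of first-order methods for composite convex optimization. *SIAM Journal on Optimization*, 27, 2017.

Václav Voráček and Matthias Hein. Provably adversarially robust nearest prototype classifiers. In *International Conference on Machine Learning*, 2022.

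John C. Wells. Differentiable functions on Banach spaces with Lipschitz derivatives. *Journal of Differential Geometry*, 8, 1973.

Tsui-Wei Weng, Huan Zhang, Pin-Yu Chen, Aurelie Lozano, Cho-Jui Hsieh, and Luca Daniel. On extensions of CLEVER: A neural network robustness evaluation algorithm. *arXiv preprint arXiv:1810.08640*, 2018.
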